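# Freezing the Source Classifier: The Price of Transfer by a Posterior Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Fukumizu transfer a binary classifier by training it once on source data and multiplying it by a log-linear posterior ratio. We determine how much accuracy this can lose compared with retraining for each target. We assume a correct ratio model with $d\ge1$ features and an intercept, bounded source log-odds, and a known input distribution shared by both tasks. Suppose that retraining, given the ratio parameter, attains expected excess error $\varepsilon$ over a class of source posteriors. Give the frozen classifier $k$ times as much source data, where $2\le k\le1/\varepsilon$. In the worst case over classes, its minimax excess error has order $\varepsilon^{2/3}$ if $k\le d/\log(1/\varepsilon)$, and order $\varepsilon\log(1/\varepsilon)$ if $k\ge d\log(1/\varepsilon)$. For fixed $k$, the loss is polynomial already with one feature. With logarithmically many features, a polynomial gap remains when the ratio must be learned from a small target sample.

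## 1 Introduction

Transfer learning uses a large source dataset $\mathcal D_Q$ to help a target task with a small dataset $\mathcal D_P$. Liu and Fukumizu [1] proposed to estimate the source posterior $q(y|x)$ and the *posterior ratio* $p(y|x)/q(y|x)$ separately, and to multiply the estimates. The source classifier can then be frozen, and each new target needs only a few parameters. They supported this *composite* method with a Kullback–Leibler (KL) bound and a consistent estimator of the ratio.

A better ratio estimator can at best recover the ratio exactly. We study the error that remains at that point because the source classifier was trained before the target was known.

The closest result is due to Maity et al. [2]. In the same model, they show that a composite classifier is minimax optimal up to a logarithmic factor for Hölder source posteriors, under density and margin conditions. Work on omniprediction [3–6] points the same way: one predictor can serve many losses or subgroups at nearly the agnostic square-root rate of a single task. Gaps between thresholding and cost-sensitive training are known when model capacity is restricted [7]. We do not restrict capacity, and the gaps we find lie below the square-root scale.

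For an arbitrary class of source posteriors, the best earlier guarantee we know comes from the probing reduction of Langford and Zadrozny [8]. It turns classifiers with excess error $\varepsilon$ at every threshold into a probability estimate with squared error $O(\varepsilon)$. The resulting composite classifier has excess error $O(\varepsilon^{1/2})$. The comparison inequality of Audibert and Tsybakov [9] improves this to $O(\varepsilon^{2/3})$ under a margin condition with exponent one.

Our first contribution is an example in which retraining has excess error $\varepsilon$ and *every* composite method has excess error at least of order $\varepsilon^{2/3}$. Second, we prove a matching upper bound that uses twice the source data, needs no margin condition, and does not depend on the number $d$ of ratio features. Third, we find how much source data repairs the loss. Up to logarithms, the sample must grow by a factor $d$, and a logarithmic loss in error is unavoidable even then.

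These are worst-case statements. The hard classes are built for the purpose and depend on $\varepsilon$. The upper bounds use the input distribution, and we make no claim about their computational cost.

## 2 Problem Setting

Inputs lie in a Euclidean space and labels in $\{-1,1\}$. A *problem with $d$ features* consists of an input distribution $\mu$, a map $f=(h,1)$ with $h(x)\in\mathbb R^d$, and a class $\mathcal A$ of source log-odds functions. All three are known to the learner.

**Assumption 1 (Bounded Source).** Every $a\in\mathcal A$ satisfies $|a|\le B$, where $B\ge2$ is fixed.

**Assumption 2 (Posterior Ratio Model).** Both tasks have input distribution $\mu$. For some $a\in\mathcal A$ and $\theta\in\mathbb R^{d+1}$,
$$q(1|x)=\sigma(a(x)),\qquad p(1|x)=\sigma\big(a(x)+\theta^\top f(x)\big),\qquad \sigma(s)=1/(1+e^{-s}).$$

This is the model $p(y|x)/q(y|x)\propto\exp(y\,\theta^\top f(x)/2)$ of [1], with $\theta$ rescaled. As in [1], the ratio may use only some of the features on which the source depends. Below, $c,C>0$ depend only on $B$ and may change between occurrences. We set $\operatorname{sign}(0)=1$. All learners are measurable and may be randomized.

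The excess target error of a classifier $\phi$ over the Bayes classifier is
$$\mathcal E_{a,\theta}(\phi)=\int\tanh\Big(\frac{|a+\theta^\top f|}{2}\Big)\,\mathbf 1\{\phi\cdot(a+\theta^\top f)<0\}\,d\mu .$$

**Definition 1 (Retraining Risk).** Let
$$J(m)=\inf\ \sup_{a,\theta}\ \mathbb E\,\mathcal E_{a,\theta}(\phi_\theta),$$
where the infimum is over learners that compute a classifier $\phi_\theta$ from $m$ source samples and $\theta$.

A composite method first computes log-odds $\hat a$ from the source sample alone. After multiplication by a ratio with parameter $\theta'$, it predicts $\operatorname{sign}(\hat a+\theta'^\top f)$. The normalizer of the ratio does not affect this prediction.

**Definition 2 (Frozen Risk).** Let
$$F(m)=\inf\ \sup_{a,\theta}\ \mathbb E\,\mathcal E_{a,\theta}\big(\operatorname{sign}(\hat a+\theta'^\top f)\big).$$
Here $\hat a$ is any function computed from $m$ source samples, and $\theta'$ may depend on those samples, on $\hat a$, and on the true $(a,\theta)$.

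Lower bounds on $F$ therefore cover every ratio estimator, with any amount of target data. Our upper bounds use $\theta'=\theta$.

## 3 Composite Learning vs. Retraining

### 3.1 Kullback–Leibler Divergence

In KL divergence, freezing costs only a constant factor. The following normalized form of the transfer bound in [1] is an instance of the Holley–Stroock comparison argument [10].

**Proposition 1.** Suppose $p(y,x)/q(y,x)\le C_{\max}$, and let $\hat p(y|x)\propto\hat q(y|x)\,p(y|x)/q(y|x)$. Then the conditional divergences satisfy $\mathrm{KL}[p\|\hat p]\le C_{\max}\mathrm{KL}[q\|\hat q]$.

*Proof.* Put $R=\hat q(y|x)/q(y|x)$. Since $\log s\le s-1$,
$$\mathrm{KL}[p\|\hat p]=\mathbb E_P\big[\log\mathbb E_P(R|x)-\log R\big]\le\mathbb E_P[R-1-\log R]\le C_{\max}\mathbb E_Q[R-1-\log R].$$
The last expectation equals $\mathrm{KL}[q\|\hat q]$. ∎

In our setting $C_{\max}\le1+e^B$. One can thus run any retraining method at $\theta=0$ and freeze its output. Given the true ratio, this loses at most a constant factor in worst-case KL risk.

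### 3.2 Classification Error

Classification error behaves differently. Define
$$\Phi_{d,k}(\varepsilon)=\sup\big\{F(km):\ \text{problems with $d$ features and $m\ge1$ such that } J(m)\le\varepsilon\big\}.$$

**Theorem 1.** Under Assumptions 1 and 2, there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and all integers $d\ge1$ and $2\le k\le1/\varepsilon$,
$$c\max\Big\{\varepsilon^{1-\frac{d}{3d+Ck}},\ \varepsilon\log\frac1\varepsilon\Big\}\ \le\ \Phi_{d,k}(\varepsilon)\ \le\ C\min\Big\{\varepsilon^{2/3},\ \varepsilon^{1-Cd/k}\log\frac1\varepsilon\Big\}.$$

The bounds match in three senses.

- If $k\le d/\log(1/\varepsilon)$, then $\Phi_{d,k}(\varepsilon)\asymp\varepsilon^{2/3}$.
- If $k\ge d\log(1/\varepsilon)$, then $\Phi_{d,k}(\varepsilon)\asymp\varepsilon\log(1/\varepsilon)$.
- Fix $d$ and $0<\alpha\le1/4$. The least $k\ge2$ for which $\Phi_{d,k}(\varepsilon)=O(\varepsilon^{1-\alpha})$ as $\varepsilon\to0$ is of order $d/\alpha$.

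The gap does not rely on giving $\theta$ to the retraining method.

**Theorem 2.** Let $m\ge2d$ and $d\ge C\log m$. There is a problem with $d$ bounded features for which the following hold, with worst cases taken over $a\in\mathcal A$ and $\|\theta\|_2\le4$.

1. For each $2\le n\le m$, some learner using $m$ source and $n$ target samples, without knowing $\theta$, has worst-case expected excess error at most $Cd\log n/n$.
2. Every composite method using $m$ source samples has worst-case expected excess error at least $c(d/m)^{2/3}$, even if $\theta$ is revealed after source training.

For example, take $d\asymp\log m$ and $n\asymp m^{0.9}$. Up to logarithms, the two bounds are $m^{-0.9}$ and $m^{-2/3}$.

Section 4 proves the lower bounds of Theorem 1, and Section 5 proves the upper bounds. Theorem 2 is proved in Appendix B.

## 4 Constructing Hard Source Tasks

Both examples perturb the source posterior on one thin cell that lies along the decision boundary of some target. A learner that knows $\theta$ knows which cells matter. A frozen classifier must prepare for all the cells through each input, and their demands conflict.

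Let $W$ be a finite set. Inputs are $x=(\omega,\xi)$, where $\omega\sim\nu$ and $\xi$ is independent and uniform on $\{-1,1\}^W$. The features $h$, a baseline $u\in[-1,1]$ and an amplitude $\Delta\in(0,1/2]$ are functions of $\omega$.

For each $w\in W$, let $\mathcal S_w$ be a finite partition of the $\omega$-space. We require that each cell $S\in\mathcal S_w$ has a parameter $\theta_{w,S}$ with
$$|u+\theta_{w,S}^\top f|\le\Delta\quad\text{on }S. \tag{1}$$
Fix $\eta>0$, and call $S$ *heavy* if $\int_S\Delta\,d\nu\ge\eta$. The class is
$$\mathcal A=\{a_{w,S}:\ w\in W,\ S\in\mathcal S_w\text{ heavy}\},\qquad a_{w,S}=u+2\Delta\,\xi_w\mathbf 1_S .$$
Its members are bounded by 2.

**Lemma 1.** Suppose that, for each $w$, the heavy cells of $\mathcal S_w$ carry at least half of $\int\Delta\,d\nu$. Suppose also that $|W|\ge640\exp\big(2M\int_S\Delta^2d\nu\big)$ for every cell $S$. Then $F(M)\ge\eta/48$. The bound uses only the pairs $(a_{w,S},\theta_{w,S})$ with $S$ heavy.

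The proof is in Appendix A.

### 4.1 Slabs: A Polynomial Gap

Let $0<\delta\le1/2$ and $0<r<1$. Take $\omega=(u,z)$ uniform on $[-1,1]\times[-1,1]^d$, with $h=z$ and $\Delta=\delta$. Let $W$ be a maximal subset of the Euclidean unit ball with pairwise distances at least $r$. Comparing volumes gives $|W|\ge r^{-d}$. The cells of $\mathcal S_w$ are the nonempty slabs
$$\{j\delta\le u+w^\top z<(j+1)\delta\},\qquad j\in\mathbb Z .$$
Condition (1) holds with $\theta_{w,S}=(w,-j\delta)$. Put $\eta=\delta^2/15$, so that heavy means $\nu(S)\ge\delta/15$.

**Proposition 2.** There are absolute constants $c_0>0$ and $C_0\ge1$ such that, for this problem,
$$J(m)\le C_0\big(\delta^3/r+\delta^2e^{-c_0m\delta^3}\big). \tag{2}$$
Moreover, $F(M)\ge\delta^2/720$ whenever $r^{-d}\ge640e^{M\delta^3}$.

*Proof.* Conditioning on $z$ gives $\nu(S)\le\delta/2$, so $2\int_S\Delta^2d\nu\le\delta^3$. The centered variable $u+w^\top z$ has variance at most $2/3$, so it lies in $(-2,2)$ with probability at least $5/6$. At most $5/\delta$ cells meet this range, and the non-heavy ones among them have total mass at most $1/3$. Heavy cells therefore have total mass at least $1/2$. Lemma 1 gives the bound on $F$.

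For (2), let $\theta=(w',b)$ be given and put $G=u+w'^\top z+b$. At most one $w_0\in W$ satisfies $\|w_0-w'\|_2<r/2$. If there is none, output $\operatorname{sign}(G)$. Otherwise, for each heavy $S\in\mathcal S_{w_0}$, compute the source sample mean of $y\,\xi_{w_0}\mathbf 1_S$.

Under $a_{w_0,S}$, this statistic has expectation
$$e_S=\frac12\int_S\big[\tanh(u/2+\delta)-\tanh(u/2-\delta)\big]d\nu\ \in\ [0.4\,\delta\nu(S),\ \delta\nu(S)].$$
Under every other member of $\mathcal A$, the label is independent of $\xi_{w_0}$ given $\omega\in S$, so the expectation is zero. Accept $S$ if the statistic exceeds $e_S/2$.

Each summand is bounded by 1 and has second moment $\nu(S)$. By Bernstein's inequality, each test errs with probability at most $e^{-cm\delta^2\nu(S)}\le e^{-c_0m\delta^3}$. Let $\hat S$ be the union of the accepted cells, and output $\operatorname{sign}(G+2\delta\xi_{w_0}\mathbf 1_{\hat S})$.

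Let the truth be $a_{w,S^*}$. Outside $\Gamma=\{|G|\le2\delta\}$, both the output and the Bayes classifier equal $\operatorname{sign}(G)$. We have $\nu(\Gamma)\le2\delta$, and the integrand of $\mathcal E$ is at most $2\delta$ on $\Gamma$. Errors within $\Gamma$ can occur in only two places.

The first is a cell whose test errs. These cells are disjoint, so their expected contribution is at most $4\delta^2e^{-c_0m\delta^3}$.

The second is $S^*$, when $\|w-w'\|_2\ge r/2$. If $S^*$ has index $j$, then $|(w'-w)^\top z+b+j\delta|\le3\delta$ on $S^*\cap\Gamma$. Ball [11] proved that hyperplane sections of a unit cube have volume at most $\sqrt2$. Hence the projection of $z$ on any unit vector has density at most $1/\sqrt2$. Integrating first over $u$ gives
$$\nu(S^*\cap\Gamma)\le\frac\delta2\cdot\frac{6\delta}{\sqrt2\,\|w-w'\|_2}\le\frac{5\delta^2}r .$$
This set contributes at most $10\delta^3/r$, which proves (2). ∎

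*Proof of the first lower bound in Theorem 1.* Put $s=d/(d+k/c_0)$ and define $\delta$ by $2001\,C_0\delta^{2+s}=\varepsilon$. Take
$$r=\frac{\delta^{1-s}}{2000},\qquad m=\Big\lceil\frac{s\log(1/\delta)}{c_0\delta^3}\Big\rceil .$$
Then (2) gives $J(m)\le\varepsilon$. Since $ks/c_0=d(1-s)$ and $k\delta^3\le k\varepsilon\le1$,
$$640e^{km\delta^3}\le640e\,\delta^{-d(1-s)}\le r^{-d}.$$
Thus $F(km)\ge\delta^2/720\ge c\,\varepsilon^{2/(2+s)}$. Finally, $2/(2+s)=1-d/(3d+2k/c_0)$. ∎

### 4.2 Lines: A Logarithmic Gap

The second example uses one feature; any others are set to zero. Its retraining method needs no source data.

*Proof of the second lower bound in Theorem 1.* Let $N\ge5000$. Take $\omega=(u,z,\ell)$, where $(u,z)$ is uniform on the grid
$$\{1/N^2,2/N^2,\dots,1\}\times\{1/N,2/N,\dots,1\}.$$
The level $\ell\in\{1,\dots,N\}$ is independent, with probabilities $\pi_\ell=2^\ell/(2^{N+1}-2)$. Put $h=z$ and $\Delta=\Delta_\ell=2^{-\ell}/(8N^3)$. The product $\beta=\pi_\ell\Delta_\ell$ does not depend on $\ell$. Set
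$$\varepsilon_N=\frac{4\beta}{N^2}=\frac1{2N^5(2^{N+1}-2)} .$$
Each of the $N^3$ grid points contributes $\varepsilon_N/4$ to $\int\Delta\,d\nu$.

Let $W=\{1/N,\dots,5000/N\}$, and let $\mathcal S_w$ consist of the level sets of $u+wz$. Condition (1) holds with left side zero. Each partition has at most $2N^2$ cells, and each cell has at most $N$ grid points.

Take $\eta=N\varepsilon_N/16$, so that heavy means having at least $N/4$ grid points. The other cells contain at most half of the grid. Also $\int_S\Delta^2d\nu\le\varepsilon_N$ and $|W|\ge640e^2$. Lemma 1 gives
$$F(M)\ge N\varepsilon_N/768\qquad\text{for }M\le1/\varepsilon_N. \tag{3}$$

Now let $\theta$ be given, and put $G=u+\theta^\top f$. Let $\Gamma$ be the set of grid points with $|G|\le2\Delta_1=1/(8N^3)$. The map $(u,z)\mapsto(G,z)$ preserves area, so a triangle with vertices in $\Gamma$ has area at most $1/(4N^3)$. A nondegenerate grid triangle has area at least $1/(2N^3)$. Hence $\Gamma$ lies on a line.

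It follows that at most one pair $(w_0,S_0)$ has two or more points of $\Gamma$ in its cell. Output $\operatorname{sign}(G+2\Delta\xi_{w_0}\mathbf 1_{S_0})$. If there is no such pair, output $\operatorname{sign}(G)$ and put $S_0=\emptyset$.

Let the truth be $a_{w,S^*}$. If $(w,S^*)=(w_0,S_0)$, the excess error is zero. Otherwise, errors occur only on $S^*\cup S_0$, and only where $|G|\le2\Delta$.

The cell $S^*$ contains at most one point of $\Gamma$, and the integrand there is at most $2\Delta$. It contributes at most $\varepsilon_N/2$. On $S_0\setminus S^*$ the integrand is at most $|G|/2$, and at each grid point
$$\sum_{\ell:\,2\Delta_\ell\ge|G|}\pi_\ell\frac{|G|}2=\beta\sum_{\ell:\,2\Delta_\ell\ge|G|}\frac{|G|}{2\Delta_\ell}\le2\beta .$$
This set contributes at most $N\cdot N^{-3}\cdot2\beta=\varepsilon_N/2$. Thus $J(1)\le\varepsilon_N$.

Choose the least $N$ with $\varepsilon_N\le\varepsilon$. For small $\varepsilon$, we have $N\ge5000$, $\varepsilon_N\ge c\varepsilon$ and $N\ge c\log(1/\varepsilon)$. Apply (3) with $M=k$. ∎

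## 5 Building a Frozen Classifier

We now convert any retraining method into a frozen classifier. We index targets by their threshold functions $t=-\theta^\top f$. Adding a constant to $t$ changes only the intercept. Put $\rho(s)=\min(|s|,1)$ and
$$L_t(a,\phi)=\int\rho(a-t)\,\mathbf 1\{\phi\cdot(a-t)<0\}\,d\mu .$$
Then $L_t/3\le\mathcal E_{a,\theta}\le L_t$, and $L_t$ is 1-Lipschitz in $a$ for the $L^1(\mu)$ norm. If $J(m)\le\varepsilon$, there is a learner using $m$ samples with
$$\mathbb E\,L_t(a,\phi_t)\le4\varepsilon\qquad\text{for all }a\in\mathcal A\text{ and all }t. \tag{4}$$

### 5.1 Two Batches

**Proposition 3.** If $J(m)\le\varepsilon\le1$, then $F(2m)\le C\varepsilon^{2/3}$.

Since $F$ is nonincreasing, this gives the first upper bound in Theorem 1. The proof uses a local form of the probing reduction [8].

**Lemma 2.** For a threshold $t$ and $0<v\le3B$, let $A_{t,v}=t+\frac12\int_{-v}^v\phi_{t+b}\,db$. Under (4),
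$$\mathbb E\int_{|a-t|\le v}(A_{t,v}-a)^2d\mu\le Cv\varepsilon .$$

*Proof.* Fix $x$ with $s=a(x)-t(x)\in[-v,v]$. Let $H$ be the set of $b\in[-v,v]$ with $\phi_{t+b}(x)\ne\operatorname{sign}(s-b)$. Since $s=\frac12\int_{-v}^v\operatorname{sign}(s-b)\,db$, we have $|A_{t,v}(x)-a(x)|\le|H|$, the Lebesgue measure of $H$. Moreover,
$$|H|^2\le4\int_H|s-b|\,db\le24B\int_H\rho(s-b)\,db .$$
Integrate over $x$ and apply (4) for each $b$. ∎

*Proof of Proposition 3.* The first batch locates the thresholds near which much of the input mass lies. The second batch refines the estimate near those thresholds. Put $\delta=\varepsilon^{1/3}$ and, for $i\ge0$,
$$\delta_i=32^{-i}\delta,\qquad v_i=4^{-i}\delta,\qquad\gamma_i=16^i\delta .$$

*Pilot.* Compute $a_0=A_{0,B}$ from the first batch, and let $Z_i=\{|a_0-a|<v_i\}$. Lemma 2 gives
$$\mathbb E\int(a_0-a)^2d\mu\le C\varepsilon,\qquad\mathbb E\,\mu(Z_i^c)\le C\varepsilon/v_i^2. \tag{5}$$

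*Cover.* For each $i$, go through the thresholds with rational parameters in a fixed order. Keep $t$ if the set $\{|a_0-t|<2v_i\}$ has mass greater than $\gamma_i$ outside the sets already kept for this $i$. At most $1/\gamma_i$ thresholds are kept. Let $U_i$ be the union of their sets. Then
$$\mu\big(\{|a_0-t|<2v_i\}\setminus U_i\big)\le\gamma_i\qquad\text{for every }t. \tag{6}$$
This holds by construction for rational parameters, and by Fatou's lemma for the others.

*Refinement.* For $x\in U_i$, let $t$ be the first kept threshold whose set contains $x$. Put $\tilde a_i(x)=A_{t,3v_i}(x)$, computed from the second batch. If also $x\in Z_i$, then $|a(x)-t(x)|<3v_i$. Condition on the first batch and sum Lemma 2 over the kept thresholds. This gives
$$\mathbb E\int_{U_i\cap Z_i}(\tilde a_i-a)^2d\mu\le Cv_i\varepsilon/\gamma_i. \tag{7}$$

Let $I(x)$ be the least $i$ with $x\notin U_i$. It is finite because $U_i$ is empty once $\gamma_i\ge1$. For $i<I(x)$, let $a_{i+1}(x)$ be the point of $[a_i(x)-\delta_i,\,a_i(x)+\delta_i]$ nearest to $\tilde a_i(x)$. Output $\hat a=a_I$. Note that $|\hat a-a_i|\le2\delta_i$ for $i\le I$.

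*Error.* Fix a target $t$. The integrand of $L_t(a,\operatorname{sign}(\hat a-t))$ vanishes unless $t$ lies weakly between $a$ and $\hat a$, and it is at most $|\hat a-a|$. Where $|a_0-a|>\delta$, it is at most $3(a_0-a)^2/\delta$. By (5), these inputs contribute at most $C\varepsilon/\delta=C\delta^2$ in expectation.

At any other input, let $i\le I$ be the largest index with $|a_i-a|\le\delta_i$. The integrand is then at most $3\delta_i$. For each $i$ there are three cases.

1. Suppose $x\notin Z_i$. By (5), such inputs contribute at most $C\delta_i\varepsilon/v_i^2=C2^{-i}\delta^2$.
2. Suppose $x\in Z_i$ and $i=I$. An error requires $|a-t|\le\delta_i\le v_i$, hence $|a_0-t|<2v_i$. Since $x\notin U_i$, (6) bounds the contribution by $3\delta_i\gamma_i=3\cdot2^{-i}\delta^2$.
3. Suppose $x\in Z_i$ and $i<I$. Then $x\in U_i$, and $a(x)$ lies in the interval that defines $a_{i+1}(x)$. Hence $|\tilde a_i-a|\ge|a_{i+1}-a|>\delta_i/32$. By (7), the contribution is at most $Cv_i\varepsilon/(\gamma_i\delta_i)=C2^{-i}\delta^2$.

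Summing over $i$ gives $C\delta^2=C\varepsilon^{2/3}$. ∎

### 5.2 Many Batches

The remaining bound in Theorem 1 uses the majority device of Nemirovsky and Yudin [12] to make (4) hold simultaneously over a net of targets.

**Proposition 4.** If $J(m)\le\varepsilon\le1/2$ and $d,k\ge1$, then $F(km)\le C\varepsilon^{1-Cd/k}\log(1/\varepsilon)$.

*Proof.* Haussler [13] showed that a $[0,1]$-valued class of pseudo-dimension $D$ has $L^1(\mu)$ packing number at most $e(D+1)(2e/\varepsilon)^D$ at scale $\varepsilon$. The thresholds clipped to $[-B,B]$ have pseudo-dimension at most $d+1$. So there is a set $\mathcal N$ of at most $\varepsilon^{-Cd}$ thresholds whose clipped versions form an $\varepsilon$-net of this class.

Run the learner on $k$ independent batches to obtain $\phi_t^1,\dots,\phi_t^k$. Put
$$\lambda=4(|\mathcal N|/\varepsilon)^{2/k}\le4\varepsilon^{-Cd/k}.$$
Consider the event that, for each $t\in\mathcal N$, more than half of the batches satisfy $L_t(a,\phi_t^j)\le4\lambda\varepsilon$. By Markov's inequality and independence, it fails with probability at most $|\mathcal N|2^k\lambda^{-k/2}=\varepsilon$. Failure therefore contributes at most $\varepsilon$ to the risk. Assume from now on that the event holds.

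Fix a countable $L^1(\mu)$-dense set of functions bounded by $B$. Let $\hat a$ be its first member such that, for each $t\in\mathcal N$, more than half of the batches satisfy $L_t(\hat a,\phi_t^j)\le5\lambda\varepsilon$. Set $\hat a=0$ if none exists. On our event, every member within $\varepsilon$ of $a$ qualifies.

Define
$$K(t)=\int\min\{\rho(a-t),\rho(\hat a-t)\}\,\mathbf 1\{(a-t)(\hat a-t)<0\}\,d\mu .$$
Where $a$ and $\hat a$ lie on opposite sides of $t$, any classifier is wrong for one of them. Thus $K(t)\le L_t(a,\phi)+L_t(\hat a,\phi)$ for every $\phi$. The two majorities share a batch, so $K(t)\le9\lambda\varepsilon$ on $\mathcal N$. The integrand of $K$ is 1-Lipschitz in $t(x)$ and is unchanged by clipping. Hence $K(t)\le10\lambda\varepsilon$ for every threshold.

Fix $t$. Suppose $\operatorname{sign}(\hat a-t)$ errs at an input with $2^{-i}<\rho(a-t)\le2^{1-i}$, where $i\ge1$. Move $t$ toward $a$ by $2^{-i-1}$. Then $a$ and $\hat a$ lie on opposite sides of the new threshold, both at distance at least $2^{-i-1}$. Therefore
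$$L_t(a,\operatorname{sign}(\hat a-t))\le\varepsilon+4\sum_{i=1}^{\lceil\log_2(1/\varepsilon)\rceil}\big[K(t+2^{-i-1})+K(t-2^{-i-1})\big]\le C\lambda\varepsilon\log\frac1\varepsilon .$$
This proves the proposition and completes Theorem 1. ∎

## 6 Conclusions

With a correct ratio and bounded source log-odds, training the source classifier separately costs a constant factor in KL divergence. In classification it can turn excess error $\varepsilon$ into $\varepsilon^{2/3}$. This is the worst possible loss when the input distribution is known and the source sample is doubled. Reducing it to a logarithmic factor requires, up to logarithms, $d$ times more source data. The size of the ratio model thus affects the source sample requirement as well as the target one.

We have not determined the exact exponent for fixed $d$ and $k$, or how much unlabeled data can replace knowledge of the input distribution.

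## References

[1] S. Liu and K. Fukumizu. Estimating posterior ratio for classification: Transfer learning from probabilistic perspective. arXiv:1506.02784, 2015.

[2] S. Maity, D. Dutta, J. Terhorst, Y. Sun and M. Banerjee. A linear adjustment based approach to posterior drift in transfer learning. arXiv:2111.10841, 2021.

[3] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan and U. Wieder. Omnipredictors. *ITCS*, 2022.

[4] P. Okoroafor, R. Kleinberg and M. P. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

[5] I. Gibbs and R. J. Tibshirani. Sample-efficient omniprediction for proper losses. arXiv:2510.12769, 2025.

[6] S. Balakrishnan, N. Haghtalab, D. Hsu, B. Lee and E. Zhao. Panprediction: Optimal predictions for any downstream task and loss. arXiv:2510.27638, 2025.

[7] Contrasting cost-agnostic and cost-sensitive losses under limited model capacity via $\mathcal H$-consistency. arXiv:2502.19522, 2025.

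[8] J. Langford and B. Zadrozny. Estimating class membership probabilities using classifier learners. *AISTATS*, 2005.

[9] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 35, 2007.

[10] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

[11] K. Ball. Cube slicing in $\mathbb R^n$. *Proceedings of the AMS*, 97, 1986.

[12] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

[14] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

## Appendix A: Proof of Lemma 1

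We first show that thresholds of one score can predict only a bounded number of independent signs. Say that a function $\psi$ on $\{-1,1\}^W$ *serves* $w$ if, for some $\tau\in\mathbb R$,
$$\Pr_\xi\{\operatorname{sign}(\psi(\xi)-\tau)\ne\xi_w\}<1/4 .$$
We claim that $\psi$ serves at most 40 indices.

List the points of the cube in decreasing order of $\psi$, and identify them with consecutive intervals of equal length in $[0,1]$. The $\xi_w$ become orthonormal functions on $[0,1]$ with mean zero. Each set $\{\psi\ge\tau\}$ becomes an initial interval.

If $w$ is served, then $\int_0^s\xi_w>1/4$ for some $s$. Rounding $s$ to the nearest multiple of $1/4$ gives $\int_0^{s'}\xi_w>1/8$ for some $s'\in\{1/4,1/2,3/4\}$. Bessel's inequality, applied to $\mathbf 1_{[0,s']}-s'$, gives
$$\sum_w\Big(\int_0^{s'}\xi_w\Big)^2\le s'(1-s').$$
So at most $64(3/16+1/4+3/16)=40$ indices are served.

Now fix a source learner. Draw $w$ uniformly from $W$. Independently, draw $\omega^*$ from the probability measure proportional to $\Delta\,d\nu$. Let $S\in\mathcal S_w$ be the cell containing $\omega^*$. Train $\hat a$ on $M$ source samples with log-odds $a_{w,S}$. Let $E$ be the event that $\hat a(\omega^*,\cdot)$ serves $w$.

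Compare this with a reference experiment in which the sample has log-odds $u$ instead. There $w$ is independent of $(\hat a,\omega^*)$, so $E$ has probability at most $40/|W|$.

Two Bernoulli laws whose log-odds differ by $s$ have KL divergence at most $s^2/8$. Hence the divergence from the first experiment to the reference is at most $\kappa/2$, where $\kappa=M\max_S\int_S\Delta^2d\nu$. Data processing for the event $E$ gives
$$\Pr(E)\le\frac{\kappa/2+\log2}{\log(|W|/40)}\le\frac14 .$$
The cell $S$ is heavy with probability at least $1/2$. Therefore $\Pr(S\text{ heavy},\,E^c)\ge1/4$.

Take the target parameter $\theta_{w,S}$. By (1), the target log-odds on $S$ have sign $\xi_w$ and absolute value at least $\Delta$. For any $\theta'$, the quantity $\theta'^\top f$ depends only on $\omega$. So wherever $\hat a(\omega,\cdot)$ does not serve $w$, the composite classifier errs on at least a quarter of the values of $\xi$. Since $\tanh(\Delta/2)\ge\Delta/3$, we have, simultaneously for all $\theta'$,
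$$\mathcal E_{a_{w,S},\theta_{w,S}}\big(\operatorname{sign}(\hat a+\theta'^\top f)\big)\ge\frac1{12}\int_S\Delta\,\mathbf 1\{\hat a(\omega,\cdot)\text{ does not serve }w\}\,d\nu .$$

Given $(w,S,\hat a)$, the point $\omega^*$ has law proportional to $\Delta\mathbf 1_S\,d\nu$. For heavy $S$, the right side is therefore at least $(\eta/12)\Pr(E^c\mid w,S,\hat a)$. Multiply by $\mathbf 1\{S\text{ heavy}\}$ and take expectations. The worst-case risk over heavy pairs is at least $\eta/48$. ∎

## Appendix B: Proof of Theorem 2

Use the problem of Section 4.1 with $r=1/2$ and $\delta^3=d/(4m)\le1/8$. Take the constant in $d\ge C\log m$ large enough that $d\ge15$ and $e^{-c_0d/4}\le1/m$. Then $2^d\ge640e^{d/4}$, so Proposition 2 gives $F(m)\ge c(d/m)^{2/3}$. It also gives a learner $\phi_\theta$ with risk at most $Cd/m$ for every $\theta$.

The lower bound uses only the parameters $(w,-j\delta)$ of heavy cells. If $|j\delta|>7/2$, then
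$$\nu(S)\le\frac\delta2\Pr\{|w^\top z|>2\}\le\frac\delta{24},$$
so $S$ is not heavy. The parameters used therefore have norm at most 4. This proves the second claim.

For the first claim, let $\hat\theta$ minimize squared error on the target sample over the functions
$$R_{\theta'}=\tanh\big((u+\theta'^\top f)/2\big),\qquad\|\theta'\|_2\le4 .$$
We use the following bound [14, Theorem 11.5]. Suppose the responses and a function class are bounded by 1, and the subgraphs of the class have VC dimension $V\ge1$. Then least squares from $n\ge2$ samples has expected squared $L^2$ error at most $CV\log n/n$ plus twice the squared approximation error.

Here $V\le Cd$. The true target regression function differs from $R_\theta$ by at most $\delta$, on a set of mass at most $\delta/2$. Since $\delta^3\le d/n$,
$$\mathbb E\int(R_{\hat\theta}-R_\theta)^2d\mu\le Cd\log n/n .$$

Let $t$ and $\hat t$ be $-\theta^\top f$ and $-\hat\theta^\top f$ clipped to $[-3,3]$, and put $D=|t-\hat t|$. Clipping does not change $L$, because $|a|\le2$. Since $\tanh$ is increasing and its derivative is bounded below on $[-2,2]$, we have $D\le C|R_{\hat\theta}-R_\theta|$.

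Where $|a-t|\ge2D$, an error at threshold $t$ is also an error at threshold $\hat t$, and $\rho(a-t)\le2\rho(a-\hat t)$. Elsewhere the loss is at most $2D$. Given $(z,\xi)$ and $\hat\theta$, the values $t$ and $D$ are fixed, and $a$ has density at most 1. So $|a-t|<2D$ has conditional probability at most $4D$. For every classifier $\phi$, it follows that
$$L_t(a,\phi)\le2L_{\hat t}(a,\phi)+8\int D^2d\mu .$$

Apply this to $\phi_{\hat\theta}$. The estimate $\hat\theta$ is independent of the source sample, so the first term has expectation at most $Cd/m$. The second has expectation at most $Cd\log n/n$. Since $n\le m$, the first claim follows. ∎
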